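# Horizon-Free Hierarchical Reinforcement Learning: The Price of Height

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchies are meant for problems with long horizons, yet the guarantee for R-MAXQ grows with the horizon and is exponential in the height of the hierarchy. We determine what height costs when no dependence on the horizon is allowed. We consider finite MDPs with a given hierarchy and known nonnegative rewards that total at most 1 per episode. We define a *degree* $D$, at most $(K+1)^h$ for height $h$ and completion sets of size $K$, and show that it bounds the amplification of relative model errors. For MDPs of fixed size, at fixed accuracy and confidence, we then obtain three results.

1. If nonzero transition probabilities are bounded below, learning takes $\Theta(D^2)$ simulator transitions in the worst case. Exponential dependence on height is therefore unavoidable.
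2. With no assumption on the probabilities, an agent that obeys the hierarchy needs only $O(\log D\log\log D)$ episodes. For some hierarchies with exponentially many tasks, executed from the root, it needs $\Omega(\log D/\log\log\log D)$.
3. An agent that may explore with arbitrary primitive actions needs a number of episodes independent of the hierarchy.

The upper bounds are polynomial in the size of the MDP and hold for every discount factor. The lower bounds use discount factors close to 1. We bound data, not computation.

## 1. Introduction

A reinforcement learning (RL) agent may have to act for a very long time before its behavior pays off. Two lines of research address this difficulty, and this paper studies how they interact.

The first is hierarchical RL, which divides a long task into subtasks. The R-MAXQ algorithm of Jong and Stone (2008) learns models of the primitive actions and composes them into models of the tasks in a MAXQ hierarchy (Dietterich, 2000). Their analysis allows each level to multiply the model error by a factor involving both the horizon and the number of terminal states. The resulting sample bound is exponential in the height. They left open whether this multiplication really occurs. They also suggested that *completion sets*, the states in which a task can regain control, might lead to better guarantees.

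The second is horizon-free RL. Jiang and Agarwal (2018) asked whether long episodes make learning harder once the total reward is normalized. For flat tabular problems, the number of episodes needed has a bound independent of the horizon (Li et al., 2021; Zhang et al., 2022).

The question about height is at heart a question about long horizons. The simulation lemma (Kearns & Singh, 2002) applies to every policy, so it already gives height-independent accuracy at a cost polynomial in the horizon. We ask what happens when that cost is unacceptable. The table gives our answers for state set $S$, primitive actions $A$, accuracy $\epsilon$, and known nonnegative rewards totaling at most 1. The degree $D$ is defined in Section 2. Throughout, $\tilde O$ hides powers of $\log(|S||A|/\epsilon\delta)$, where $\delta$ is the failure probability. In bounds that involve $D$, it also hides powers of $\log\log D$.

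| Resource | Sufficient for every discount | Necessary in the worst case |
|---|---|---|
| Simulator transitions, with nonzero probabilities at least $p_{\min}$ | $\tilde O(\lvert S\rvert\lvert A\rvert D^2/(p_{\min}\epsilon^2))$ | $\Omega(D^2/\epsilon^2)$ |
| Episodes that obey the hierarchy | $\tilde O(\lvert S\rvert^3\lvert A\rvert^2\log(2D)/\epsilon^2)$ | $\Omega(\log D/\log\log\log D)$ |
| Unrestricted episodes | $\tilde O(\lvert S\rvert^4\lvert A\rvert^3/\epsilon^2)$ | |

Both lower bounds use an MDP with 14 states and one unknown number. The second shows that an agent confined to a tall hierarchy can lose the horizon independence that flat agents enjoy.

Section 2 bounds the propagation of errors through a hierarchy. Section 3 gives our exploration algorithm, and Section 4 analyzes it. Section 5 proves the lower bounds. Section 6 covers related work, and Section 7 concludes.

## 2. Errors in Hierarchies of Models

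Executing a primitive action $a\in A$ in a state $s\in S$ reveals an outcome drawn from an unknown distribution $P(\cdot\mid s,a)$ on $S\cup\{\bot\}$. The symbol $\bot$ ends the episode. We treat the discount factor $\gamma\in(0,1)$ as a chance of termination: the next state $s'$ equals the outcome with probability $\gamma$, and equals $\bot$ otherwise. A *model* is any family of distributions of the same form as $P$. Let $W=|S||A|$, and let $M\le W(|S|+1)$ be the number of triples (state, action, outcome) with positive probability.

The rewards $r(s,a,s')\ge0$ are known and total at most 1 along every possible trajectory. This includes goal-reaching problems. It also includes normalized discounted rewards $(1-\gamma)\sum_t\gamma^t\rho(s_t,a_t)$ with $\rho\in[0,1]$ in continuing environments, by paying $\rho(s,a)$ on the transition to $\bot$.

A hierarchy is a finite acyclic graph of composite actions, or *tasks*, above the primitive actions. Each task $a$ has:

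- a set of terminal states $T^a\subset S$;
- a goal reward $\tilde R^a:T^a\to[0,1]$;
- for each $s\notin T^a$, a nonempty set $A^a(s)$ of available children, none of which is a task terminal at $s$.

As in R-MAXQ, a task checks for termination only when a child returns. The height $h$ is the largest number of tasks on a path. An agent *obeys* the hierarchy if it always picks an available child of the running task. It may use its whole history to do so.

A *policy* maps each call stack and state to an available child. It is *local* if it depends only on the running task and the state. A *start* is a pair $(a,s)$ with $s\notin T^a$, and a *plan* $\pi$ is a policy together with a start. An episode of the plan lasts until $a$ terminates or $\bot$ occurs. Its value $V_P^\pi\in[0,2]$ is the expected sum of the rewards and of any goal reward that $a$ earns.

A policy is *hierarchically $\epsilon$-optimal* at a start if no policy earns more than $\epsilon$ extra there. A local policy is *recursively $\epsilon$-optimal* if no task, started in any state, can gain more than $\epsilon$ by changing its own choices while its descendants keep theirs.

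The agent may begin episodes at any start in a given set $I$, which may consist of just the root task and one initial state. We call a model $Q$ *$\epsilon$-accurate on $I$* if $|V_Q^\pi-V_P^\pi|\le\epsilon$ for all plans starting in $I$. Optimal planning in such a model gives hierarchical $2\epsilon$-optimality on $I$. If $I$ contains all starts, the bottom-up planning of R-MAXQ, applied to $Q$, gives recursive $2\epsilon$-optimality.

The *envelope* $\mathrm{env}(a,s)$ is the set of states in which $a$, invoked at $s$, has a positive probability of choosing a child under some policy. Set $D(a,s)=1$ for primitive $a$. For tasks, define

$$D(a,s)=\sum_{x\in\mathrm{env}(a,s)}\ \max_{c\in A^a(x)}D(c,x),\qquad D=\max_{a,s}D(a,s).\tag{1}$$

We call $D$ the *degree*. The *completion set* of $a$ consists of the nonterminal states in which a child of $a$ can return. An envelope contains only $s$ and members of this set. Hence $D\le(K+1)^h$ when completion sets have size at most $K$, and always $D\le|S|^h$.

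We measure relative error by Hilbert's projective distance. For nonnegative vectors with a common support, it is

$$d(\mu,\nu)=\ln\max_y\frac{\nu(y)}{\mu(y)}-\ln\min_y\frac{\nu(y)}{\mu(y)},$$

where $y$ ranges over that support. It satisfies the triangle inequality, ignores rescaling, and does not increase under nonnegative linear maps. For probability vectors, the interval spanned by the ratios contains 1. The ratios then lie in $[e^{-d},e^d]$, and mixing both vectors with a common third vector does not increase $d$.

We also use an accounting device. Given rates $\lambda(s,a,s')\in[0,1]$, imagine that each transition is *marked* independently with its rate. Let $f_Q^\pi(\lambda)$ be the probability that an episode of $\pi$ in model $Q$ contains a mark.

**Theorem 1.** *Suppose $Q$ has the same support as $P$, and $d(P(\cdot\mid s,a),Q(\cdot\mid s,a))\le\eta$ for every state and primitive action. Then for every plan $\pi$, all rates $\lambda$, and every $\gamma$,*

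$$e^{-\eta D}f_P^\pi(\lambda)\le f_Q^\pi(\lambda)\le e^{\eta D}f_P^\pi(\lambda),\qquad e^{-\eta D}V_P^\pi\le V_Q^\pi\le e^{\eta D}V_P^\pi.$$

*Proof.* Let the first mark end the episode in a new state $\dagger$. Fix the policy. We show by induction that, for every calling stack, the exit distributions of $a$ from $s$ under $P$ and $Q$ are within distance $\eta D(a,s)$. For primitive $a$, the exit distribution is a fixed nonnegative linear image of the outcome distribution, so the claim holds.

For a task, the states in which it chooses children form a Markov chain on $\mathrm{env}(a,s)$. Row $x$ of this chain is the exit distribution $\mu_x$ of the child chosen at $x$. Every row puts positive mass on $\{\bot,\dagger\}$, so the chain is absorbed. We replace the rows of $P$ by those of $Q$ one at a time.

When replacing row $x$, let $B(y,z)$ be the probability of absorption at $z$ from $y$ without visiting $x$, with $B(x,\cdot)=0$. This kernel does not depend on row $x$. The exit distribution from $x$ is the normalization of $\mu_xB$, so it moves no farther than $\mu_x$ does. The exit distribution from $s$ mixes this distribution with the fixed vector $B(s,\cdot)$, so it too moves no farther. Summing over the rows gives Equation 1 and completes the induction.

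The mass at $\dagger$ gives the bound on $f$. Taking $\lambda=0$ gives the same bound for the expected goal reward. Finally, $f^\pi(tr)/t$ tends to the expected sum of rewards as $t\downarrow0$, which gives the bound for the rest of $V$. ∎

**Corollary 2.** *Let $\epsilon,\delta\in(0,1)$, and suppose that all nonzero entries of $P$ are at least $p_{\min}$. With $O\big(D^2\log(2M/\delta)/(p_{\min}\epsilon^2)\big)$ independent samples of each state-action pair, the empirical model is $\epsilon$-accurate on all starts with probability at least $1-\delta$.*

*Proof.* The multiplicative Chernoff bound makes every relative error at most $\epsilon/(20D)$. Each row is then within distance $\epsilon/(8D)$ of the truth. By Theorem 1, values change by at most $2(e^{\epsilon/8}-1)\le\epsilon$. ∎

## 3. The PROBE Algorithm

Corollary 2 needs a simulator and excludes rare transitions. We now remove both assumptions.

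The obstacle is that an agent can never rule out an outcome it has not seen. An arbitrarily rare outcome matters if some plan repeats the relevant action often enough. The usual remedy is to keep doubling the visit counts that some plan could double, but the number of doublings grows with the horizon. Our algorithm instead asks at once for as many visits as its model says are attainable.

Write $i=(s,a)$ for a state paired with a primitive action, and $P_i$ for its outcome distribution. From now on, mark rates $\lambda_i$ depend only on the pair. Define

$$F_{Q,i}(x)=\max_\pi f_Q^\pi(x\mathbf 1_i),\qquad x\in[0,1],\tag{2}$$

where $x\mathbf 1_i$ marks only pair $i$, at rate $x$. Here and below, maxima range over plans starting in $I$. The function $F_{Q,i}$ is continuous and nondecreasing, and it vanishes at 0.

For an integer $j\ge1$, let $x_{ij}$ be the least $x$ with $F_{Q,i}(x)\ge2^{-j}$, or 1 if there is none. The *probe* $\pi_{ij}(Q)$ is a plan that attains $F_{Q,i}(x_{ij})$. Informally, it seeks the largest number of visits to $i$ that can be had with probability $2^{-j}$.

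The empirical model $\hat P$ uses the observed outcome frequencies. It sends untried pairs to $\bot$. Every trajectory that is possible in $\hat P$ is possible in $P$, so $\hat P$ satisfies the same bound on total reward.

**Algorithm 1** PROBE($\epsilon$, $N$)

```
κ ← ⌈log₂(300000 W / ε²)⌉
for t = 1, ..., N do
  P̂ ← empirical model of all outcomes so far
  Draw a pair i and a level j ∈ {1, ..., κ} uniformly
  Run one episode of π_ij(P̂) and record its outcomes
end for
Return the empirical model
```

Marks are used only in planning and do not interrupt real episodes. Computing a probe involves planning in the finite MDP whose states are pairs of a stack and a state. That MDP can be exponentially larger than the task graph, and we make no claim about running time.

## 4. Analysis of PROBE

Our main upper bound involves neither the discount factor, the smallest transition probability, nor the number of tasks.

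**Theorem 3.** *Let $\epsilon,\delta\in(0,1)$, $J=\lceil\log_2(40D/\epsilon)\rceil$, and $L=\ln(6M(J+1)/\delta)$. There is an absolute constant $C$ such that, whenever*

$$N\ge C\,\frac{WM\kappa L(L+J)}{\epsilon^2}=\tilde O\left(\frac{|S||A|M\log(2D)}{\epsilon^2}\right),$$

*PROBE returns a model that is $\epsilon$-accurate on $I$ with probability at least $1-\delta$. All its episodes obey the hierarchy.*

The proof separates two kinds of error. A transition observed about $D^2/\epsilon^2$ times has a small relative error, which Theorem 1 makes harmless however often a plan uses it. We represent all other errors by marks. Their rates depend on $P$ and are unknown to the agent, so we first show that the probes serve all rates at once.

**Lemma 4.** *For every model $Q$ and all rates $\lambda$,*

$$\max_\pi f_Q^\pi(\lambda)\le W2^{-\kappa}+2\sum_i\sum_{j=1}^{\kappa}f_Q^{\pi_{ij}(Q)}(\lambda).$$

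*Proof.* By a union bound, the left side is at most $\sum_iF_{Q,i}(\lambda_i)$. Terms below $2^{-\kappa}$ contribute at most $W2^{-\kappa}$. For any other term, choose $j\in\{1,\dots,\kappa\}$ with $2^{-j}\le F_{Q,i}(\lambda_i)\le2^{1-j}$. Then $\lambda_i\ge x_{ij}$. Raising rates cannot lower the probability of a mark, so $f_Q^{\pi_{ij}(Q)}(\lambda)\ge2^{-j}\ge F_{Q,i}(\lambda_i)/2$. ∎

Next we relate marks to errors. Write $H(\mu,\nu)=\frac12\|\sqrt\mu-\sqrt\nu\|_2^2=1-\sum_y\sqrt{\mu(y)\nu(y)}$. The following lemma is a version of Hellinger subadditivity (Jayram, 2009; Foster et al., 2024) that stops at the first mark.

**Lemma 5.** *Suppose $H(Q_i,Q'_i)\le\lambda_i$ for every pair. Let $\mu,\nu$ be the trajectory distributions in $Q,Q'$ of a deterministic, possibly history-dependent, rule $\pi$ for acting and stopping. Then*

$$\mathrm{TV}(\mu,\nu)\le\sqrt{40f_Q^\pi(\lambda)},\qquad f_{Q'}^\pi(\lambda)\le54f_Q^\pi(\lambda).$$

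*Proof.* First truncate trajectories after a fixed number of steps. At any history, let $B$ be one minus the value of $H$ for the two distributions of the remaining trajectory. Let $f$ be the probability under $Q$ of a mark in that remainder. We prove $1-\sqrt B\le10f$ by backward induction. Both sides vanish when no steps remain.

Suppose the next pair is $i$, with next-state distributions $q,q'$. Then $\beta=H(q,q')\le\lambda_i$. Take expectations over $y\sim q$, and put

$$\rho=\sqrt{q'(y)/q(y)},\qquad v=\sqrt{B_y},\qquad\bar v=\mathbb Ev,\qquad\Delta=v-\bar v.$$

We have $\mathbb E\rho=1-\beta$, $\mathbb E(\rho-1)^2\le2\beta$, and

$$B=\mathbb E\rho v^2=\bar v^2(1-\beta)+\mathbb E\big[2\bar v(\rho-1)\Delta+\rho\Delta^2\big].$$

The bracket is at least $-4\bar v(\rho-1)^2$. For $\rho\ge1/2$ this follows by minimizing over $\Delta$, and for $\rho<1/2$ it follows from $|\Delta|\le1$. Hence $B\ge\bar v(\bar v-9\beta)$, which implies $\sqrt B\ge\bar v-9\lambda_i$.

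The quantity $1-\bar v$ is at most 1, and by induction it is at most $10\,\mathbb Ef_y$. Therefore

$$1-\sqrt B\le9\lambda_i+\lambda_i+10(1-\lambda_i)\mathbb Ef_y=10f.$$

Episodes end almost surely, so we may remove the truncation. This gives $\|\sqrt\mu-\sqrt\nu\|_2^2=2(1-B)\le40f$. The first claim follows because this norm bounds total variation.

For any function $Z$ of the trajectory with values in $[0,1]$, the triangle inequality gives $\sqrt{\mathbb E_\nu Z}\le\sqrt{\mathbb E_\mu Z}+\sqrt{40f}$. Let $Z$ be the probability of a mark given the trajectory. Since $(1+\sqrt{40})^2<54$, the second claim follows. ∎

We now choose the rates. Put $\eta=2^{-J}$ and $m=L/\eta^2$. For a transition $e=(i,y)$ with probability $p_e>0$, define

$$g_e(n)=\frac{9Lp_e}{\max(np_e,e^{-L})}\,\mathbf 1\{np_e<m\},\qquad\lambda_i=\min\Big(1,\ 2\sum_{e=(i,y)}g_e(n_i)\Big),\tag{3}$$

where $n_i$ is the number of times pair $i$ has been tried. These rates never increase as data accumulate.

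**Lemma 6.** *With probability at least $1-\delta/2$, the following holds at all times. There is a model $P'$ with the same support as $P$ such that $d(P_i,P'_i)\le5\eta$ and $H(P'_i,\hat P_i)\le\lambda_i$ for every pair $i$.*

*Proof.* Draw in advance an infinite sequence of outcomes for each pair. Let $c_e(n)$ count the occurrences of $e$ among the first $n$.

A Bernoulli variable $X$ of mean $p$ satisfies $\mathbb Ee^{u(X-p)}\le e^{u^2p}$ for $|u|\le1$. For fixed $u\in(0,1]$, the maximal inequality for nonnegative supermartingales shows that, except with probability $2e^{-L}$,

$$|c_e(n)-np_e|\le unp_e+L/u\quad\text{for all }n.\tag{4}$$

Require this for every $e$ and every $u\in\{1,1/2,\dots,2^{-J}\}$. Also require $c_e(n)=0$ whenever $np_e<e^{-L}$, which fails with probability at most $e^{-L}$ for each $e$. The total failure probability is at most $3M(J+1)e^{-L}=\delta/2$.

If $n_i=0$, then $\lambda_i=1$ and we take $P'_i=P_i$. Otherwise let $n=n_i$ and $\hat p_e=c_e(n)/n$. There are four cases.

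- If $np_e<e^{-L}$, then $\hat p_e=0$.
- If $e^{-L}\le np_e<L$, then $u=1$ gives $\max(\hat p_e,p_e)\le3L/n$.
- If $L\le np_e<m$, choose $u$ between $\sqrt{L/(np_e)}$ and twice that number. This gives $|\hat p_e-p_e|\le3\sqrt{Lp_e/n}$.
- If $np_e\ge m$, then $u=\eta$ gives $|\hat p_e/p_e-1|\le2\eta$.

In the first three cases, $(\sqrt{\hat p_e}-\sqrt{p_e})^2\le g_e(n)$. Set $w_e=p_e$ in those cases and $w_e=\hat p_e$ in the fourth, and let $P'_i$ be the normalization of $w$. Then $d(P_i,P'_i)\le\ln\frac{1+2\eta}{1-2\eta}\le5\eta$.

The vector $\sqrt{P'_i}$ is the unit vector closest to $\sqrt w$. Hence $\|\sqrt{P'_i}-\sqrt{\hat P_i}\|_2\le2\|\sqrt w-\sqrt{\hat P_i}\|_2$, and $H(P'_i,\hat P_i)\le2\sum_eg_e(n)$. Since $H\le1$ always, the lemma follows. ∎

*Proof of Theorem 3.* Let $\lambda^t$ be the rates before episode $t$, and let $\Phi_t=\max_\pi f_P^\pi(\lambda^t)$. This sequence is nonincreasing. If episode $t$ tries pair $i$ exactly $\Delta_i^t$ times, put

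$$X_t=1-\prod_i(1-\lambda_i^t)^{\Delta_i^t},\qquad Y_t=\mathbb E[X_t\mid\text{earlier episodes}].$$

Thus $Y_t$ is the average of $f_P^\pi(\lambda^t)$ over the $W\kappa$ current probes.

We have $5\eta D\le\epsilon/8$. On the event of Lemma 6, Theorem 1 compares $P$ with $P'$, and Lemma 5 compares $P'$ with the current $\hat P$ in both directions. Together they show that $f_P^\pi(\lambda^t)$ and $f_{\hat P}^\pi(\lambda^t)$ are within a factor 108 for every plan. Applying Lemma 4 to $\hat P$ gives

$$\Phi_t\le108\,W2^{-\kappa}+2\cdot108^2\,W\kappa\,Y_t.\tag{5}$$

We next bound $\sum_tX_t$, regardless of how long the episodes are. We have

$$X_t\le\sum_{e=(i,y)}\min\big(1,\ 2g_e(n_i^t)\Delta_i^t\big).$$

Fix $e$ and put $z_t=n_i^tp_e+e^{-L}$. The term for $e$ vanishes once $n_i^tp_e\ge m$. Before that it is at most $36L\log_2(z_{t+1}/z_t)$, because $\min(1,x)\le\log_2(1+x)$ for $x\ge0$. We bound the term by 1 in the episode that crosses $m$, and the other terms telescope:

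$$\sum_tX_t\le M\big(1+36L\log_2(1+me^L)\big)=O\big(ML(L+J)\big).\tag{6}$$

Since $X_t\in[0,1]$, the process $\exp\sum_{t'\le t}(Y_{t'}/2-X_{t'})$ is a supermartingale. With probability at least $1-\delta/2$, therefore, $\sum_{t\le N}Y_t\le2\sum_{t\le N}X_t+2\ln(2/\delta)$. Average Equation 5 over $t\le N$ and use monotonicity. For large enough $C$,

$$\Phi_{N+1}\le\epsilon^2/1280.\tag{7}$$

Finally, take the models $\hat P$ and $P'$ after episode $N$. For every plan starting in $I$, Theorem 1 gives $|V_{P'}^\pi-V_P^\pi|\le2(e^{\epsilon/8}-1)\le\epsilon/2$ and $f_{P'}^\pi(\lambda^{N+1})\le2\Phi_{N+1}$. Returns lie in $[0,2]$, so Lemma 5 gives $|V_{\hat P}^\pi-V_{P'}^\pi|\le2\sqrt{80\Phi_{N+1}}\le\epsilon/2$. ∎

The factor $\log D$ disappears if the agent may leave the hierarchy while exploring. The *flat hierarchy* has one task, with no terminal states and with every primitive action available. Its degree is at most $|S|$.

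**Theorem 7.** *Run PROBE on the flat hierarchy with accuracy parameter $\epsilon/\sqrt W$. After $\tilde O(W^2M/\epsilon^2)$ episodes, the following holds with probability at least $1-\delta$. From every permitted initial state, every history-dependent rule has trajectory distributions in $P$ and $\hat P$ within total variation $\epsilon/2$. In particular, $\hat P$ is $\epsilon$-accurate at those states for all hierarchies simultaneously.*

*Proof.* In the flat hierarchy, Equation 2 is a discounted MDP problem, so $F_{P,i}$ also bounds the mark probability of history-dependent rules. Put $\alpha=\epsilon^2/(160W)$, and let $M_i$ be the number of possible outcomes of pair $i$. If $F_{P,i}(1)<\alpha$, set $x_i=1$ and $n_i^0=0$. Otherwise choose $x_i$ with $F_{P,i}(x_i)=\alpha$, and set $n_i^0=2LM_i/x_i$. These numbers do not depend on the data.

Repeat the preceding proof with the larger rates $\max(\lambda_i,\ x_i\mathbf 1\{n_i<n_i^0\})$. They are still nonincreasing, and Lemma 6 still holds for them. The bound in Equation 6 grows by at most $\sum_i(x_in_i^0+1)\le3LM$. Equation 7 now reads $\Phi_{N+1}\le\epsilon^2/(1280W)<\alpha$. This forces $n_i\ge n_i^0$ for all $i$, since otherwise $\Phi_{N+1}\ge F_{P,i}(x_i)=\alpha$.

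For pairs with $n_i^0>0$, apply Equation 4 with $u=\min(1,\sqrt{L/(n_i^0p_e)})$. It gives $(\sqrt{\hat p_e}-\sqrt{p_e})^2\le4L/n_i^0$ whenever $n_i\ge n_i^0$, with additional failure probability at most $2Me^{-L}\le\delta$. Hence $H(P_i,\hat P_i)\le x_i$ for all pairs.

At the rates $x$, every rule has mark probability at most $W\alpha$ in $P$. Lemma 5 bounds the total variation by $\sqrt{40W\alpha}=\epsilon/2$. Randomized rules follow by conditioning on their randomness. Replacing $\delta$ by $\delta/2$ completes the proof. ∎

## 5. Lower Bounds

We now show that the dependence on $D$ cannot be improved in Corollary 2, and can be improved only by iterated logarithms in Theorem 3. Both constructions use one small environment.

The states are $0,1,v_1,\dots,v_5$ and a primed copy of each, for 14 in all. For each state there is a primitive action that moves to it deterministically. There are four further actions:

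- `coin` moves to state 1 with an unknown probability $p\in[1/4,3/4]$, and otherwise to state 0;
- `fair` does the same with probability $1/2$;
- `win` ends the episode with reward 1;
- `lose` ends the episode with reward 0.

All other rewards and all goal rewards are zero, and $p_{\min}\ge1/4$.

We describe hierarchies by *flowcharts* with nodes $v_1,\dots,v_5$, entered at $v_1$. Each node calls one of the four actions above or a lower flowchart. A node may offer the agent a choice between two such callees. The bit that the callee returns determines either the next node or the bit that the flowchart returns. Unused nodes call `lose`.

A flowchart becomes a task with terminal set $\{0,1\}$. In state $v_j$ this task invokes a helper task for node $j$, and in a primed state $w'$ it moves to $w$. The helper's terminal states are the primed states. It moves from any other node to $v_1$, and at $v_1$ it invokes the callee. From state 0 or 1 it moves to the primed copy of the appropriate next node or return bit. By Equation 1, the degree of a flowchart is at most a constant plus the sum, over its nodes, of the largest degree of a callee. The root starts at $v_1$.

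Jong and Stone (2008) make a child available wherever it is not terminal. To match that format, replace each child $c\in A^a(x)$ by a task whose only child is $c$ and whose only nonterminal state is $x$. No child above returns in the state where it was invoked. The replacement therefore preserves behavior and degree, and at most doubles the height.

The *bias* of a random bit is $\Pr(1)-\Pr(0)$. We first compute each construction's behavior without discounting.

### 5.1. Transitions

**Theorem 8.** *For each $k\ge1$ there is a hierarchy with $O(k)$ tasks, height $O(k)$, and degree $D=\Theta(2^k)$ with the following property. Let $\epsilon\le1/8$, and let $\gamma$ be sufficiently close to 1. Suppose an algorithm with a simulator returns a hierarchically or recursively $\epsilon$-optimal policy with probability at least $2/3$ for every $p$. Then for some $p$ it draws $\Omega(D^2/\epsilon^2)$ transitions in expectation.*

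*Proof.* A chain of $j$ flowcharts, each making one fair flip, gives a flowchart $R_j$ of degree $O(j)$ that returns 1 with probability $2^{-j}$. Let $G_0$ be `coin`. The flowchart $G_j$ uses a fair flip to enter one of two nodes, *left* or *right*. Each calls $G_{j-1}$.

- At *left*, result 1 leads to *right*. Result 0 leads to a call of $R_j$. If that call returns 1, then $G_j$ returns 0. Otherwise control goes back to *left*.
- At *right*, result 0 leads to *left*. Result 1 leads to a call of $R_j$. If that call returns 1, then $G_j$ returns 1. Otherwise control goes back to *right*.

The degrees from the entry state satisfy $2d_{j-1}\le d_j\le2d_{j-1}+O(j)$, so $d_k=\Theta(2^k)$.

Suppose $G_{j-1}$ returns 1 with probability $x$. Put $y=1-x$ and $\tau=2^{-j}$. The probabilities $u_L,u_R$ of returning 1 from the two nodes satisfy

$$(x+\tau y)u_L=xu_R,\qquad(y+\tau x)u_R=yu_L+\tau x.$$

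Thus $u_L=x^2/Z$ and $u_R=(x^2+\tau xy)/Z$, where $Z=x^2+y^2+\tau xy$. The biases therefore obey

$$b_j=\frac{2b_{j-1}}{1+b_{j-1}^2+2^{-j-1}(1-b_{j-1}^2)}.$$

Take $b_0=\pm4\epsilon2^{-k}$. Then $|b_j|\le2^j|b_0|\le2^{j-k-1}$. The product of the $k$ denominators is at most $\exp(1/12+1/2)<2$. Hence $b_k$ has the sign of $b_0$, and $|b_k|\ge2\epsilon$.

The root offers two flowcharts, which bet on 0 and on 1. Each calls $G_k$, then calls `win` if its bet was right and `lose` otherwise. Their values differ by $|b_k|$, and by more than $\epsilon$ when $\gamma$ is close enough to 1. A policy that is $\epsilon$-optimal in either sense thus reveals the sign of $b_0$.

Each sample of `coin` contributes $O(b_0^2)$ to the Kullback–Leibler divergence between the two cases, and other samples contribute nothing. Distinguishing the cases with probability $2/3$ requires constant divergence. It therefore takes $\Omega(b_0^{-2})=\Omega(D^2/\epsilon^2)$ samples in expectation. ∎

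### 5.2. Episodes

The preceding hierarchy supplies a great deal of data in one episode. Our next hierarchy ends an episode early unless the agent already has a good estimate of $p$.

**Theorem 9.** *There is a constant $C$ such that, for every sufficiently large $k$, some hierarchy with $2^{O(k)}$ tasks, height $O(k)$, and $\log D=\Theta(k)$ has the following property whenever $1-\gamma\le2^{-Ck}$. Suppose an agent obeys the hierarchy for $N$ episodes, each starting at the root. If it then returns a hierarchically or recursively $\frac12$-optimal policy with probability at least $2/3$ for every $p$, then $N=\Omega(k/\log\log k)$.*

*Proof.* Let $\mathcal P=\{1/4+t2^{-k-1}:t=0,\dots,2^k-1\}$. The root leads through a binary tree of $k$ choices, which select a guess $\theta\in\mathcal P$. Each guess has its own copy of the flowcharts below, and these contain no choices.

A chain of $O(k)$ flowcharts produces a bit with mean $1-\theta$. Each makes a fair flip, and then either returns the next binary digit of $1-\theta$ or calls the next flowchart. The last one returns 0. The flowchart $G_0$ uses a fair flip to choose between this bit and `coin`, so its bias is $p-\theta$.

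The flowchart $G_j$ calls $G_{j-1}$ twice, returns the common result if the two agree, and otherwise starts over. This squares the odds and takes at most four calls in expectation. So $G_j$ executes `coin` at most $4^j$ times in expectation. It is fair if $\theta=p$. Otherwise its less likely result has probability at most $\exp(-2^{j+1}|p-\theta|)$.

Put $\ell=\lceil\log_2(32k)\rceil$ and $k'=k+\lceil\log_2\ell\rceil\le2k$. After the guess, the hierarchy runs tests $1,\dots,k'$ in order. Test $j$ calls $G_j$ up to $\ell$ times. It passes as soon as two results differ, and calls `lose` if all $\ell$ agree. Passing every test leads to `win`. Chains of flowcharts implement both the counting and the sequence of tests. The height is $O(k)$, so $\log D=O(k)$. Each level of $G$ at least doubles the degree, so $\log D=\Theta(k)$.

Let $p\in\mathcal P$. The correct guess fails some test with probability at most $2k\cdot2^{1-\ell}\le1/8$. An incorrect guess passes the last test with probability at most $\ell e^{-\ell}\le1/8$. Episodes have expected length $2^{O(k)}$, so for large $C$ discounting ends one early with probability at most $1/8$. The correct guess thus has value at least $3/4$, and every other guess has value at most $1/8$. A hierarchically $\frac12$-optimal policy must select $p$. So must a recursively $\frac12$-optimal one, by induction up the tree of choices.

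Write $\Delta=\max(|p-\theta|,2^{-k-1})$. We claim that, in one episode,

$$\mathbb E[\text{number of executions of }\texttt{coin}\mid p,\theta]=O(\ell^3/\Delta^2).\tag{8}$$

For $\theta=p$, the expectation is at most $\ell\sum_{j\le k'}4^j=O(\ell^34^k)$. For $\theta\ne p$, test $j\ge2$ is reached with probability at most $\ell\exp(-2^j\Delta)$, and $\sum_j4^j\exp(-2^j\Delta)=O(\Delta^{-2})$. Discounting only reduces the count. This proves the claim.

Now draw $p$ uniformly from $\mathcal P$. Suppose the agent has executed `coin` $n$ times and seen $u$ ones. Its other observations carry no further information about $p$. The posterior on $\mathcal P$ is therefore proportional to $e^{\psi(x)}$, where $\psi(x)=u\ln x+(n-u)\ln(1-x)$.

Call the history *regular* if $|u-n/2|\le n/4+70$. For large $k$, we have $|p-1/2|\le0.24$ with probability at least $0.95$. Hoeffding's supermartingale bound gives $|u-np|\le0.01n+70$ for all $n$, except with probability $2e^{-5.6}$. Hence all histories are regular with probability at least $0.9$.

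At a regular history, let $x^*$ maximize $\psi$ on $[1/4,3/4]$. Then $|\psi'(x^*)|=O(1)$, and $|\psi''|\le16n$ on that interval. Thus $\psi\ge\psi(x^*)-O(1)$ on a subinterval of length $1/(2\sqrt{n+1})$. Counting the grid points there gives

$$\max_x\Pr(p=x\mid\text{history})=O\big(2^{-k}\sqrt{n+1}\big).\tag{9}$$

When $\sqrt{n+1}>2^k$, this bound holds trivially.

The agent fixes its next guess before it next executes `coin`. By Equation 9, $U=\Delta\sqrt{n+1}$ satisfies $\Pr(U\le z\mid\text{history})=O(z)$ for all $z>0$. In particular, $\max(0,\ln(1/U))$ has bounded conditional expectation. Let $n'$ be the count after the episode. Equation 8 and Jensen's inequality give, at every regular history,

$$\mathbb E\Big[\ln\frac{n'+1}{n+1}\ \Big|\ \text{history}\Big]\le\mathbb E\big[\ln(1+O(\ell^3/U^2))\mid\text{history}\big]=O(\log\ell).$$

Sum these nonnegative increments over the episodes that begin at regular histories. Suppose $N\le ck/\log\ell$ for a small constant $c$. By Markov's inequality, the sum is at most $k\ln2$ with probability at least $0.9$. With probability at least $0.8$, the final history is then regular and has $n+1\le2^k$. By Equation 9, the agent identifies $p$ with overall probability at most $0.2+O(2^{-k/2})<2/3$. Since $\log\ell=\Theta(\log\log k)$, the theorem follows. ∎

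Taking $1-\gamma=2^{-Ck}$ expresses this bound in terms of the horizon $\mathcal H=1/(1-\gamma)$. An obedient agent can need $\Omega(\log\mathcal H/\log\log\log\mathcal H)$ episodes in an MDP of fixed size. By Theorem 7, an unrestricted agent learns the same policy in a constant number of episodes.

## 6. Related Work

Our hierarchical models, envelopes, and completion sets come from Jong and Stone (2008), who built on MAXQ and on R-MAX (Brafman & Tennenholtz, 2002). Their error analysis is additive, and its factor per level grows with the horizon. Theorem 1 uses relative error and needs only the size of the envelope. Theorem 8 shows that no algorithm can avoid an exponential cost in transitions uniformly over discount factors.

Later work gives regret or sample bounds for options (Fruit & Lazaric, 2017), repeated subproblems (Wen et al., 2020), goal-conditioned hierarchies (Robert et al., 2023), and the joint learning of high and low levels (Drappo et al., 2024; Jonsson et al., 2026). These analyses focus on two levels, and their bounds depend on a horizon or a comparable time scale. We know of no earlier horizon-free guarantee for an agent confined to a general hierarchy.

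For flat problems, Wang et al. (2020) obtained polylogarithmic dependence on the horizon. Li et al. (2021) removed that dependence, and Zhang et al. (2022) did so with a polynomial number of episodes. The idea of collecting enough data to match quantiles of the attainable visit counts is due to Li et al. The latter two papers explore with stationary policies, which a hierarchy need not permit. They use a fixed episode length, so their theorems and ours concern different settings. Running a separate exploration policy for each target follows reward-free exploration (Jin et al., 2020).

The stability of a single Markov chain under relative perturbations is classical (O'Cinneide, 1993; Solan, 2003). Theorem 1 puts it in a form that composes across levels without losing a constant at each one. The amplifiers in Section 5 are in the tradition of Moore and Shannon (1956) and of coin simulation by automata (Mossel & Peres, 2005).

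## 7. Conclusions

When the horizon is unrestricted and total reward is bounded, the planning envelopes of a hierarchy control how much it amplifies model errors. The resulting worst-case cost is exponential in the height when measured in transitions, and nearly linear when measured in episodes that obey the hierarchy. Measured in unrestricted episodes, it does not depend on the height at all.

Jong et al. (2008) observed that composite actions tend to help more when they replace primitive actions than when they supplement them. Theorems 7 and 9 show that replacement also has a worst-case price, since it can prevent an agent from gathering the data its own hierarchy requires. Our examples are adversarial, and we do not claim that typical hierarchies behave this way. It remains open whether Theorem 9 holds with polynomially many tasks, what the optimal dependence on $|S|$ and $|A|$ is, and whether the guarantee of Theorem 3 can be achieved in time polynomial in the task graph.
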